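\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\LL}{\mathcal L}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
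\DeclareMathOperator{\im}{Im}

\title{Range and limit of the displacement of PDHG beyond nonexpansiveness, with applications to quadratic and conic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Moursi and Vavasis computed the closed range of the displacement operator of the primal-dual hybrid gradient method (PDHG) and used it to show that PDHG certifies inconsistency. Their theory needs extrapolation $\theta=1$ and step sizes with $\sigma\tau\norm A^2<1$, which make the PDHG operator firmly nonexpansive. We remove this requirement. The range formula holds for all step sizes and all $\theta>0$. For every convex problem in Hilbert space, the differences of successive iterates converge strongly to an explicit vector that certifies strong primal or dual infeasibility, provided $\sigma\tau\norm A^2$ is below the level at which PDHG can cycle on a consistent problem. This level cannot be raised. It is $4/(1+2\theta)$ for $\theta>1/2$, hence $4/3$ for the standard method, although the operator need not be nonexpansive in any norm. For quadratic programs the iterates approach a ray at a linear rate throughout this range.
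\end{abstract}

\section{Introduction}

A solver for large convex programs should either return a solution or explain why there is none. For the primal-dual hybrid gradient method (PDHG) of Chambolle and Pock \cite{CP}, the explanation is read from the differences of successive iterates. This paper determines the step sizes for which that test is valid.

Throughout, $X$ and $Y$ are real Hilbert spaces, $A\colon X\to Y$ is a bounded linear operator, and $f$ and $g$ are proper lower semicontinuous convex functions on $X$ and $Y$. The primal and dual problems are
\begin{equation}\label{eq:problem}
\min_{x\in X}\ f(x)+g(Ax),\qquad \min_{y\in Y}\ f^*(-A^*y)+g^*(y).
\end{equation}
Neither is assumed to be feasible. Given step sizes $\sigma,\tau>0$ and an extrapolation parameter $\theta>0$, PDHG generates $z_k=(x_k,y_k)$ by
\begin{equation}\label{eq:pdhg}
\begin{aligned}
x_{k+1}&=\prox_{\sigma f}(x_k-\sigma A^*y_k),\\
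y_{k+1}&=\prox_{\tau g^*}\big(y_k+\tau A(x_{k+1}+\theta(x_{k+1}-x_k))\big).
\end{aligned}
\end{equation}
We write this as $z_{k+1}=Tz_k$, and we set $\chi=\sigma\tau\norm A^2$ and
\[
R=\overline{\dom f^*+A^*(\dom g^*)},\qquad D=\overline{\dom g-A(\dom f)},\qquad
M=\begin{pmatrix}\frac1\sigma\Id&-A^*\\-\theta A&\frac1\tau\Id\end{pmatrix}.
\]

For $\theta=1$ and $\chi<1$, the operator $T$ is firmly nonexpansive in the norm induced by $M$. The theorems of Pazy \cite{Pazy} and Baillon, Bruck and Reich \cite{BBR} then show that $-z_k/k$ and $z_k-z_{k+1}$ tend to the element $v$ of least norm in $\cran(\Id-T)$. Applegate et al.\ \cite{ADLL} used this to detect infeasible linear programs. Under the same conditions, Jiang, Moursi and Vavasis \cite[Theorem~3.5]{JMV} proved that
\begin{equation}\label{eq:range}
\cran(\Id-T)=M^{-1}(R\times D).
\end{equation}
They deduced certificates and convergence theorems for quadratic programming (QP) and ellipsoid separation. B\`ui \cite{Bui} extended the range identity behind \eqref{eq:range} and added a description of relative interiors. Hough and Vavasis \cite{HV} obtained complexity bounds for ellipsoid separation by approximating $v$.

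On consistent problems, PDHG works for many more parameters. It converges if $\theta>1/2$ and $\chi<4/(1+2\theta)$ \cite{BUG}, and in an explicit region with $0<\theta\le1/2$ \cite{Upa}. These proofs use Lyapunov functions centred at a saddle point, so they do not apply to inconsistent problems. For semidefinite programs, X.~Jiang \cite[Section~4.2]{XJ} recovers averagedness in a modified metric when $1\le\chi<4/3$. In general no such metric exists: once $\theta\chi>1$, the operator $T$ can fail to be nonexpansive in every norm (Example~\ref{ex:nonorm}).

Let $\chi_\theta$ be the infimum of the values of $\chi$ at which PDHG can cycle on a consistent finite-dimensional problem. Every general convergence theorem for PDHG gives a lower bound on $\chi_\theta$, and $\chi_\theta=4/(1+2\theta)$ for $\theta>1/2$. We prove four results.
\begin{enumerate}
\item Formula \eqref{eq:range} holds for all $\sigma,\tau,\theta>0$, with $M^{-1}$ read as a preimage (Theorem~\ref{t:range}).
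\item If $\chi<\chi_\theta$, then for every $f$, $g$ and $z_0$,
\[
z_k-z_{k+1}\to v=(\sigma\proj_R0,\ \tau\proj_D0)\quad\text{strongly}.
\]
The bound $\chi_\theta$ is optimal for every $\theta>0$ (Theorem~\ref{t:main} and Remark~\ref{r:sharp}). This is our main result.
\item If also $v\in\ran(\Id-T)$, then $(z_k+kv)$ is bounded and $(z_k-z_{k+1}-v)$ is square summable. If moreover $0\in R$, then $(x_k)$ converges weakly to a solution of the closest feasible problem (Theorems~\ref{t:att} and~\ref{t:primal}).
\item For QP, and for all piecewise linear-quadratic problems, $(z_k+kv)$ converges R-linearly whenever $\chi<\chi_\theta$ (Theorem~\ref{t:qp}).
\end{enumerate}

In place of nonexpansiveness we use the multipliers of Zames and Falb \cite{ZF} and Willems and Brockett \cite{WB}, which Lessard, Recht and Packard \cite{LRP} applied to optimization algorithms. Their existence follows from the absence of cycles by a duality argument of the kind in \cite{SC,KS}. Multipliers compare an orbit with an equilibrium, and in general they cannot compare two orbits \cite{KuS}. This is the main obstacle, because the classical proof compares an orbit with its own shift. We compare the orbit with its exponential moving average, and show that the multiplier inequalities survive if the averaging window is long enough. Letting the window grow then identifies the limit.

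\medskip\noindent{\bf Organization.}
Section~\ref{s:mult} contains the multiplier inequalities. Section~\ref{s:static} treats the range formula, the vector $v$ and the threshold $\chi_\theta$. Section~\ref{s:dyn} proves the convergence theorems, which are applied to QP in Section~\ref{s:qp} and to conic problems in Section~\ref{s:conic}. Two constructions are deferred to the appendices.

\section{On multipliers for subdifferential operators}\label{s:mult}

A \emph{filter} is a series $P=\sum_{j\in\mathbb Z}P_j\zeta^j$ with real coefficients and $\norm P_1=\sum_j|P_j|<\infty$. It is a continuous function on the unit circle $\TT$, with complex conjugate $\overline P=\sum_jP_{-j}\zeta^j$. It acts on bounded sequences in a Hilbert space by $(Px)_k=\sum_jP_jx_{k-j}$, and its adjoint on $\ell^2$ is $\overline P$. For a sequence, $\norm\cdot_p$ denotes the $\ell^p$ norm.

A filter is \emph{causal} if $P_j=0$ for $j<0$, and a sequence is \emph{one-sided} if it vanishes for $k\le0$. Causal filters act on all one-sided sequences, bounded or not. We use
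\[
\Delta=1-\zeta,\qquad t=|\Delta|^2=\Delta+\overline\Delta,\qquad E_\beta=1+\beta\Delta\quad(\beta\ge0),
\]
and we write $\Delta x_k=x_k-x_{k-1}$.

A filter $P$ is a \emph{multiplier} if $P_j\le0$ for all $j\ne0$ and $P(1)\ge0$. A multiplier is \emph{regular} if $P(1)=1$ and its coefficients decay geometrically. A pair $(U,V)$ of causal multipliers is \emph{admissible} if $\overline UV$ is a multiplier, and it is regular if $U$ and $V$ are. For instance, $(E_\beta,1)$ and $(1,E_\beta)$ are regular admissible pairs.

The first lemma is a finite-horizon form of the inequality in \cite{WB,ZF}. It allows $U(1)=V(1)=0$, which we shall need.

\begin{lemma}\label{l:pos}
Let $(U,V)$ be admissible, let $N\ge1$, and set $\Lambda_{ij}=\sum_{k\le N}U_{k-i}V_{k-j}$.
\begin{enumerate}
\item The matrix $(\Lambda_{ij})_{1\le i,j\le N}$ has nonpositive off-diagonal entries, and its row and column sums are at least $U(1)V(1)$.
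\item Let $\varphi$ be proper, lower semicontinuous and convex. Let $x,u$ be one-sided sequences and $\bar x,\bar u$ vectors such that $\bar u+u_k\in\partial\varphi(\bar x+x_k)$ for all $k\ge0$. Then
\[
\sum_{k\le N}\scal{(Ux)_k}{(Vu)_k}=\sum_{i,j=1}^N\Lambda_{ij}\scal{x_i}{u_j}\ge0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $i\ne j$ be integers not exceeding $N$. The sum of $U_{k-i}V_{k-j}$ over all $k$ is $(\overline UV)_{i-j}\le0$. Each term with $k>N$ is a product of two nonpositive numbers. Hence $\Lambda_{ij}\le0$. For $1\le i\le N$ this gives
\[
\sum_{j=1}^N\Lambda_{ij}\ge\sum_{j\le N}\Lambda_{ij}=V(1)\sum_{l=0}^{N-i}U_l\ge V(1)U(1).
\]
Columns are treated in the same way.

(ii): After a translation and the subtraction of an affine function, we may take $\bar x=\bar u=0$ and $\varphi(0)=0$. Then $\varphi\ge0$ and $\varphi^*\ge0$. We have $\scal{x_i}{u_j}\le\varphi(x_i)+\varphi^*(u_j)$, with equality for $i=j$. By (i), the sum is at least $\sum_{i,j}\Lambda_{ij}(\varphi(x_i)+\varphi^*(u_j))\ge0$.
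\end{proof}

The next lemma is the Wiener--Hopf factorization for random walks \cite[Chapter~XVIII]{Feller}.

\begin{lemma}\label{l:factor}
Every regular multiplier equals $\overline UV$ for a regular admissible pair $(U,V)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a:factor}.
\end{proof}

For $0<\rho<1$ define
\[
K_\rho=\frac{\Delta}{1-\rho\zeta}=1-\frac{(1-\rho)\zeta}{1-\rho\zeta},\qquad
h_\rho=\frac{(1-\rho)^2}{|1-\rho\zeta|^2}=\frac{1-\rho}{1+\rho}\sum_j\rho^{|j|}\zeta^j .
\]
Thus $K_\rho$ subtracts from a sequence its exponential moving average, and $\norm{K_\rho}_1=2$. Since $|1-\rho\zeta|^2=(1-\rho)^2+\rho t$ on $\TT$, we have
\begin{equation}\label{eq:h}
0<h_\rho\le1,\qquad 1-h_\rho=\rho|K_\rho|^2\le(1-\rho)^{-2}t .
\end{equation}
Also $h_\rho\to0$ uniformly on compact subsets of $\TT\setminus\{1\}$ as $\rho\uparrow1$.

\begin{lemma}\label{l:high}
If $(U,V)$ is a regular admissible pair, then $(K_\rho U,K_\rho V)$ is admissible for all $\rho$ close to $1$.
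\end{lemma}
\begin{proof}
Let $P$ be a regular multiplier. Since $(h_\rho)_{j-l}\le\rho^{-|l|}(h_\rho)_j$, for $\rho$ close to $1$ we have
\begin{equation}\label{eq:Ph}
(Ph_\rho)_j\ge(h_\rho)_j\sum_lP_l\rho^{-|l|}\ge\tfrac12(h_\rho)_j\qquad(j\in\mathbb Z).
\end{equation}
Take $P=\overline UV$. Then $\overline{K_\rho U}K_\rho V=\rho^{-1}(P-Ph_\rho)$ has nonpositive coefficients for $j\ne0$ and vanishes at $1$, so it is a multiplier.

For $j\ge0$, the $j$th coefficient of $U/(1-\rho\zeta)$ is $\rho^j\sum_{l\le j}U_l\rho^{-l}\ge\rho^j\sum_lU_l\rho^{-l}$. This is nonnegative for $\rho$ close to $1$. Hence $K_\rho U=U-(1-\rho)\zeta U/(1-\rho\zeta)$ is a causal multiplier, and so is $K_\rho V$.
\end{proof}

\section{The PDHG operator, the range of its displacement map, and the limiting displacement vector}\label{s:static}

This section places no restriction on $\sigma,\tau,\theta>0$. Set $F(x,y)=f(x)+g^*(y)$ and $S(x,y)=(A^*y,-Ax)$. The optimality conditions of the two proximal steps give
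\begin{equation}\label{eq:incl}
z^+=Tz\iff M(z-z^+)\in(\partial F+S)z^+ .
\end{equation}

\subsection{The range of $\Id-T$}

\begin{fact}[{\cite[Theorem~3.4]{JMV}}]\label{f:ran}
$\cran(\partial F+S)=R\times D$.
\end{fact}

The operator $M$ may now be nonsymmetric, indefinite or singular, so $M^{-1}$ denotes the preimage.

\begin{theorem}\label{t:range}
For all $\sigma,\tau,\theta>0$,
\[
\ran(\Id-T)=M^{-1}(\ran(\partial F+S))\qquad\text{and}\qquad\cran(\Id-T)=M^{-1}(R\times D).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:incl}, $p=z-Tz$ if and only if $Mp\in(\partial F+S)(z-p)$. This gives the first identity. With the continuity of $M$ and Fact~\ref{f:ran}, it also gives ``$\subseteq$'' in the second.

Now let $Mp\in R\times D$. By Fact~\ref{f:ran}, there are arbitrarily small $e=(e_1,e_2)$ such that $Mp+e\in(\partial F+S)z'$ for some $z'=(x',y')$. With $z=(x,y)=z'+p$, this says
\[
x'=\prox_{\sigma f}(x-\sigma A^*y+\sigma e_1),\qquad
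y'=\prox_{\tau g^*}\big(y+\tau A(x'+\theta(x'-x))+\tau e_2\big).
\]
Proximal mappings are nonexpansive, so
\[
\norm{z-Tz-p}=\norm{z'-Tz}\le\sigma\big(1+\tau(1+\theta)\norm A\big)\norm{e_1}+\tau\norm{e_2}.
\]
Hence $p\in\cran(\Id-T)$.
\end{proof}

\subsection{The limiting displacement vector}

Define
\[
r=\proj_R0,\qquad d=\proj_D0,\qquad v=(v_R,v_D)=(\sigma r,\tau d).
\]
The primal problem is strongly infeasible exactly when $d\ne0$, and the dual exactly when $r\ne0$. Part (i) below gives the corresponding certificates. There $f^\infty$ is the recession function of $f$, which equals the support function of $\dom f^*$ \cite[Proposition~13.49]{BC}. For the Douglas--Rachford counterparts of these properties, see \cite{RLY,Banjac,BM}.

\begin{proposition}\label{p:v}
Set $\mathcal E=(r+\RR A^*d)\times(d+\RR Ar)$.
\begin{enumerate}
\item $f^\infty(-r)+g^\infty(-Ar)=-\norm r^2$ and $\inf\scal d{\dom g}-\sup\scal{A^*d}{\dom f}=\norm d^2$.
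\item $\scal{Ar}d=0$.
\item If $(u,w)\in\partial F(x,y)$ and $(u,w)+S(x,y)\in\mathcal E$, then for all $\lambda,\mu\ge0$,
\[
u+\mu A^*d\in\partial f(x-\lambda r)\qquad\text{and}\qquad w-\mu Ar\in\partial g^*(y-\lambda d).
\]
\item $v\in\ran(\Id-T)$ if and only if $(r,d)\in\ran(\partial F+S)$, a condition independent of $\sigma,\tau,\theta$.
\item $\fix(v+T)-\RR_+v\subseteq\fix(v+T)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): These are the projection identities $\inf\scal rR=\norm r^2$ and $\inf\scal dD=\norm d^2$.

(ii): All four terms on the left in (i) are finite. So $\dom f-\RR_+r\subseteq\dom f$ and $\dom g-\RR_+Ar\subseteq\dom g$. Finiteness of the supremum then gives $\scal{Ar}d\ge0$, and finiteness of the infimum gives $\scal{Ar}d\le0$.

(iii): By (ii), $\scal r{u+A^*y}=\norm r^2$ and $\scal d{w-Ax}=\norm d^2$. So the four extrema in (i) are attained at $u,y,w,x$. In terms of normal cones,
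\[
-r\in N_{\dom f^*}(u),\quad -Ar\in N_{\dom g^*}(y),\quad -d\in N_{\dom g}(w),\quad A^*d\in N_{\dom f}(x).
\]
The last relation gives $u+\mu A^*d\in\partial f(x)$. By (ii), this point also minimizes $\scal r\cdot$ on $\dom f^*$. Hence $x-\lambda r\in\partial f^*(u+\mu A^*d)$. The second inclusion follows in the same way from the other two relations.

(iv): Use $(\lambda_1,\mu_1)$ in the first inclusion of (iii) and $(\lambda_2,\mu_2)$ in the second. This changes the element of $\ran(\partial F+S)$ by $((\mu_1-\lambda_2)A^*d,(\lambda_1-\mu_2)Ar)$. So if this range meets $\mathcal E$, it contains $\mathcal E$. Both $(r,d)$ and $Mv$ lie in $\mathcal E$, and Theorem~\ref{t:range} applies.

(v): If $Tz=z-v$, then $Mv\in(\partial F+S)(z-v)$. By (iii), $Mv\in(\partial F+S)(z-v-\lambda v)$ for $\lambda\ge0$. Now use \eqref{eq:incl}.
\end{proof}

\subsection{The step-size threshold}

For fixed $\theta>0$, let $\chi_\theta$ be the infimum of $\sigma\tau\norm A^2$ over all finite-dimensional data $(f,g,A,\sigma,\tau)$ for which $T$ has both a fixed point and a nonconstant periodic orbit.

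\begin{fact}[\cite{BUG,Upa}]\label{f:chi}
If $\theta>1/2$, then $\chi_\theta=4/(1+2\theta)$. If $0<\theta\le1/2$, then
\[
\frac{4\theta(2-\theta)}{1-2\theta+9\theta^2-4\theta^3}\le\chi_\theta\le\frac4{1+2\theta}.
\]
\end{fact}
\begin{proof}
If $\fix T\ne\varnothing$ and $\chi$ is less than the claimed lower bound, then every orbit converges weakly. This is proved in \cite{BUG} for $\theta>1/2$ and in \cite[Theorem~1.2]{Upa} for $\theta\le1/2$. The upper bound comes from the bilinear example of \cite{BUG}. Take $X=Y=\RR$, $f=g^*=0$, $\sigma=\tau=1$ and $A=a=2/\sqrt{1+2\theta}$. Then $z_k=(-1)^k(a,2)$ is an orbit.
\end{proof}

\begin{example}\label{ex:nonorm}
Let $X=Y=\RR$, $f=g^*=\iota_{\RR_+}$, $\sigma=\tau=1$ and $A=a$ with $\theta a^2>1$. Then $T$ is not nonexpansive in any norm on $\RR^2$.
\end{example}
\begin{proof}
Where $x-ay>0$ and $ax+(1-(1+\theta)a^2)y<0$, the map $T$ equals $J_1(x,y)=(x-ay,0)$. Where $x-ay<0$ and $y-\theta ax>0$, it equals $J_2(x,y)=(0,y-\theta ax)$. Each pair of linear forms has determinant $1-\theta a^2\ne0$, so both open sets are nonempty. If $T$ were nonexpansive, $J_1$ and $J_2$ would have norm at most $1$. But $J_1J_2(1,0)=\theta a^2(1,0)$.
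\end{proof}

\section{PDHG below the threshold: Dynamic behaviour}\label{s:dyn}

From here on we assume
\begin{equation}\label{eq:standing}
\boxed{\ \theta>0\quad\text{and}\quad\sigma\tau\norm A^2<\chi_\theta.\ }
\end{equation}
The substitution $(x,y)=(\sqrt\sigma x',\sqrt\tau y')$ turns \eqref{eq:pdhg} into PDHG with unit steps for $f(\sqrt\sigma\,\cdot)$, $g(\cdot/\sqrt\tau)$ and $\sqrt{\sigma\tau}A$. It replaces $(r,d)$ by $(\sqrt\sigma r,\sqrt\tau d)$ and preserves every theorem below. In the proofs and in Section~\ref{ss:est} we therefore take $\sigma=\tau=1$, so that $v=(r,d)$. We fix $a>0$ with $\norm A^2\le a^2<\chi_\theta$.

\subsection{A stability estimate}\label{ss:est}

For a sequence $z=(x,y)$ put
\[
\LL z=M\Delta z+Sz=(\Delta x+\zeta A^*y,\ \Delta y-E_\theta Ax).
\]
By \eqref{eq:incl}, $(z_k)_{k\ge0}$ is an orbit of $T$ if and only if
\begin{equation}\label{eq:s}
s_k=(u_k,w_k):=-(\LL z)_k\in\partial F(z_k)\qquad(k\ge1).
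\end{equation}
A pair of filters $\Pi=(P,Q)$ acts componentwise. We associate with it the functions
\[
\alpha=\re(P\Delta),\qquad\beta=\re(Q\Delta),\qquad\gamma=\overline{P\zeta}-QE_\theta
\]
on $\TT$, and the Hermitian forms on $\mathbb C^2$
\[
H^a_\Pi(\zeta)[\xi,\eta]=\alpha|\xi|^2+\beta|\eta|^2+a\re(\gamma\xi\bar\eta).
\]

\begin{proposition}\label{p:exist}
There are a pair $\Pi=(P,Q)$ of regular multipliers and $c>0$ such that $H^a_\Pi\succeq c\,t\Id$ on $\TT$. Consequently,
\begin{equation}\label{eq:coer}
\scal{\Pi\LL z}z_{\ell^2}\ge c\norm{\Delta z}_2^2\qquad\text{for all }z\in\ell^1(\mathbb Z;X\times Y).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:exist}.
\end{proof}

By Lemma~\ref{l:factor}, $P=\overline{U^f}V^f$ and $Q=\overline{U^g}V^g$ for two regular admissible pairs. Put $\mathbf U=(U^f,U^g)$ and $\mathbf V=(V^f,V^g)$. The next proof follows the truncation argument of \cite{ZF}.

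\begin{lemma}\label{l:stab}
There is a constant $C$ with the following property. Let $z,s,e$ be one-sided sequences with $\LL z+s=e\in\ell^1$ and
\[
\Sigma_N:=\sum_{k\le N}\scal{(\mathbf Uz)_k}{(\mathbf Vs)_k}\ge0\qquad\text{for all }N.
\]
Then $\norm z_\infty^2+\norm{\Delta z}_2^2+\sup_N\Sigma_N\le C\norm e_1^2$.
\end{lemma}
\begin{proof}
A regular causal multiplier has $U_0>\sum_{j\ge1}|U_j|$, so its inverse is a causal filter, given by a Neumann series. Let $\phi=\mathbf Uz$. Let $\phi^N$ equal $\phi$ for $k\le N$ and vanish for $k>N$. Then $z^N=\mathbf U^{-1}\phi^N$ lies in $\ell^1$ and agrees with $z$ for $k\le N$. By causality and \eqref{eq:coer},
\[
\sum_{k\le N}\scal{\phi_k}{(\mathbf V\LL z)_k}=\scal{\mathbf Uz^N}{\mathbf V\LL z^N}_{\ell^2}\ge c\norm{\Delta z^N}_2^2\ge c'\norm{\Delta\phi^N}_2^2 ,
\]
where $c'>0$ depends only on $c$ and $\mathbf U$. Since $\Delta\phi^N_{N+1}=-\phi_N$, we obtain
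\[
c'\Big(\norm{\phi_N}^2+\sum_{k\le N}\norm{\Delta\phi_k}^2\Big)+\Sigma_N\le\sum_{k\le N}\scal{\phi_k}{(\mathbf Ve)_k}\le\norm{\mathbf Ve}_1\max_{k\le N}\norm{\phi_k}.
\]
This holds for every $N$, so $\norm\phi_\infty\le\norm{\mathbf Ve}_1/c'$. The left side is therefore at most $\norm{\mathbf Ve}_1^2/c'$. Apply $\mathbf U^{-1}$ to $\phi$ and $\Delta\phi$.
\end{proof}

\subsection{Convergence of the displacements}

Let $(z_k)$ be an orbit and let $s_k$ be as in \eqref{eq:s}. Fix any $\bar e\in\ran(\partial F+S)$, say $\bar e=\bar s+S\bar z$ with $\bar s\in\partial F(\bar z)$. Define one-sided sequences by $z'_k=z_k-\bar z$ and $s'_k=s_k-\bar s$ for $k\ge1$. Then $e=\LL z'+s'$ satisfies
\[
e_1=-\bar e+M(z_0-\bar z),\qquad e_k=-\bar e\quad(k\ge2).
\]
This error is not summable unless $\bar e=0$, but it becomes summable after filtering. Put $n=1/(1-\rho)$ and
\[
\tilde z=(\tilde x,\tilde y)=K_\rho z',\qquad\tilde s=(\tilde u,\tilde w)=K_\rho s',\qquad\tilde e=K_\rho e .
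\]
The filter $K_\rho$ maps the one-sided sequence $(1,1,\dots)$ to $(1,\rho,\rho^2,\dots)$. Hence
\begin{equation}\label{eq:filt}
\LL\tilde z+\tilde s=\tilde e,\qquad\norm{\tilde e}_1\le n\norm{\bar e}+2\norm{M(z_0-\bar z)}.
\end{equation}

\begin{proposition}\label{p:second}
We have $\Delta z'\in\ell^\infty$ and $\Delta^2z'\in\ell^2$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:high}, we can fix $\rho$ so that $(K_\rho U^f,K_\rho V^f)$ and $(K_\rho U^g,K_\rho V^g)$ are admissible. Lemma~\ref{l:pos}(ii), applied to $f$ and to $g^*$, gives $\sum_{k\le N}\scal{(\mathbf U\tilde z)_k}{(\mathbf V\tilde s)_k}\ge0$ for all $N$. By \eqref{eq:filt} and Lemma~\ref{l:stab}, $\tilde z\in\ell^\infty$ and $\Delta\tilde z\in\ell^2$. Finally, $\Delta z'=(1-\rho\zeta)\tilde z$.
\end{proof}

\begin{theorem}\label{t:main}
Assume \eqref{eq:standing}. For every $z_0\in X\times Y$, the PDHG iterates satisfy
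\[
z_k-z_{k+1}\to v=(\sigma\proj_R0,\ \tau\proj_D0)\qquad\text{and}\qquad z_k/k\to-v
\]
in norm. In particular, this holds whenever $\theta>1/2$ and $\sigma\tau\norm A^2<4/(1+2\theta)$.
\end{theorem}
\begin{proof}
We keep the orbit and $(\bar z,\bar s)$ fixed and let $\rho\uparrow1$. The symbols $O$ and $o$ refer to this limit and are uniform in the time index.

\smallskip
\textsc{Claim 1:} We have
\[
\norm{\tilde z}_\infty=O(n),\qquad\norm{\Delta\tilde z}_\infty+\norm{\Delta\tilde s}_\infty=O(1),\qquad\norm{\Delta\tilde z}_2+\norm{\Delta\tilde s}_2=o(n).
\]
We use Proposition~\ref{p:second}. The identities $\tilde z=(1-\rho\zeta)^{-1}\Delta z'$ and $\Delta\tilde z=K_\rho\Delta z'$ give the $\ell^\infty$ bounds on $\tilde z$ and $\Delta\tilde z$. Let $\psi\in L^2(\TT)$ be the Fourier transform of $\Delta^2z'$. By Parseval's identity and dominated convergence,
\[
n^{-2}\norm{\Delta\tilde z}_2^2=\int_\TT h_\rho\norm\psi^2\to0 .
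\]
The bounds on $\Delta\tilde s=K_\rho\Delta e-\LL\Delta\tilde z$ follow, because $\Delta e$ has finite support.

\smallskip
\textsc{Claim 2:} $\norm{\tilde z}_\infty\le n\norm{\bar e}+o(n)$.

Take the inner product of the equation in \eqref{eq:filt} at time $k$ with $((E_\theta\tilde x)_k,\tilde y_{k-1})$. The two terms containing $A$ cancel, and we get
\begin{multline}\label{eq:energy}
\tfrac12\norm{\tilde z_k}^2-\tfrac12\norm{\tilde z_{k-1}}^2+(\tfrac12+\theta)\norm{\Delta\tilde x_k}^2-\tfrac12\norm{\Delta\tilde y_k}^2+\scal{\tilde u_k}{(E_\theta\tilde x)_k}+\scal{\tilde w_k}{\tilde y_{k-1}}\\
\le\norm{\tilde e_k}\big(\norm{\tilde z_{k-1}}+(1+\theta)\norm{\Delta\tilde x_k}\big).
\end{multline}
For $\rho$ close to $1$, the pairs $(K_\rho E_\theta,K_\rho)$ and $(K_\rho,K_\rho E_1)$ are admissible by Lemma~\ref{l:high}. So Lemma~\ref{l:pos}(ii) gives, for all $N$,
\[
\sum_{k\le N}\scal{\tilde u_k}{(E_\theta\tilde x)_k}\ge0,\qquad\sum_{k<N}\scal{(E_1\tilde w)_k}{\tilde y_k}\ge0 .
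\]
Write $\tilde w_{k+1}=(E_1\tilde w)_k+\Delta\tilde w_{k+1}-\Delta\tilde w_k$ and sum by parts:
\[
\sum_{k\le N}\scal{\tilde w_k}{\tilde y_{k-1}}=\sum_{k<N}\scal{(E_1\tilde w)_k}{\tilde y_k}+\scal{\Delta\tilde w_N}{\tilde y_{N-1}}-\sum_{k<N}\scal{\Delta\tilde w_k}{\Delta\tilde y_k}.
\]
By Claim~1, the last two terms are $O(n)$ and $o(n^2)$. Likewise $\norm{\Delta\tilde y}_2^2=o(n^2)$ and $\norm{\tilde e}_1\norm{\Delta\tilde x}_\infty=O(n)$. Summing \eqref{eq:energy} therefore gives a number $0\le\varepsilon_\rho=o(n)$ such that
\[
\norm{\tilde z_N}^2\le\varepsilon_\rho^2+2\sum_{k=1}^N\norm{\tilde e_k}\norm{\tilde z_{k-1}}\qquad\text{for all }N.
\]
Let $\lambda_N=\varepsilon_\rho+\sum_{k=1}^N\norm{\tilde e_k}$. Then $\norm{\tilde z_N}\le\lambda_N$ by induction, since $2(\lambda_k-\lambda_{k-1})\lambda_{k-1}\le\lambda_k^2-\lambda_{k-1}^2$. The claim now follows from \eqref{eq:filt}.

\smallskip
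\textsc{Claim 3:} $\limsup_k\norm{\Delta z_k}\le\norm v$.

For $k\ge2$ we have $\Delta z_k=\tilde z_k-\rho\tilde z_{k-1}=\Delta\tilde z_k+\tilde z_{k-1}/n$. For fixed $\rho$, $\Delta\tilde z_k\to0$ as $k\to\infty$. Hence $\limsup_k\norm{\Delta z_k}\le\norm{\tilde z}_\infty/n$. Letting $\rho\uparrow1$ gives $\limsup_k\norm{\Delta z_k}\le\norm{\bar e}$. By Fact~\ref{f:ran}, the infimum of $\norm{\bar e}$ over $\ran(\partial F+S)$ is $\norm v$.

\smallskip
\textsc{Claim 4:} $\dist(-\Delta z_k,R\times D)\to0$.

For $k\ge2$, \eqref{eq:s} gives $-\Delta x_k=u_k+A^*y_{k-1}\in R$ and $-\Delta y_k=w_k-A(E_\theta x)_k$, where $w_k\in\dom g$. Fix an integer $m\ge\theta$. The point $\hat x_k=(1-\frac\theta m)x_k+\frac\theta mx_{k+m}$ lies in $\dom f$, so $w_k-A\hat x_k\in D$. By Proposition~\ref{p:second},
\[
\hat x_k-(E_\theta x)_k=\frac\theta m\sum_{i=1}^m(\Delta x_{k+i}-\Delta x_k)\to0 .
\]
This proves the claim.

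\smallskip
Since $v$ is the projection of $0$ onto $R\times D$, Claim~4 gives $\liminf_k\scal{-\Delta z_k}v\ge\norm v^2$. Together with Claim~3, this yields $\limsup_k\norm{\Delta z_k+v}^2\le0$. Taking Ces\`aro means gives $z_k/k\to-v$.
\end{proof}

\begin{remark}\label{r:sharp}\leavevmode
\begin{enumerate}
\item The threshold is optimal. Given $\chi>\chi_\theta$, take an instance with $\sigma\tau\norm A^2\le\chi$ that has a nonconstant periodic orbit. Appending a decoupled scalar block raises $\sigma\tau\norm A^2$ to exactly $\chi$. A further block with $A=0$, $f=0$ and $g=\iota_{\{1\}}$ makes the problem infeasible. The differences $z_k-z_{k+1}$ do not converge. For $\theta>1/2$, the orbit in the proof of Fact~\ref{f:chi} gives such a failure at $\chi=\chi_\theta$ as well.
\item For $\theta=1$ and $\chi<1$, the vector $v$ is the infimal displacement vector of \cite{JMV}, because both are the limit of $z_k-z_{k+1}$. Its minimality does not persist. Let $X=Y=\RR$, $f=\iota_{\{0\}}$, $g=\iota_{\{1\}}$, $A=a$ and $\sigma=\tau=\theta=1$. Then $\cran(\Id-T)=\{(p,1+ap):p\in\RR\}$, and on this line $\scal\cdot{M\cdot}=1+(1-a^2)p^2$. For $1<a^2<4/3$, the limit $v=(0,1)$ \emph{maximizes} this form.
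\end{enumerate}
\end{remark}

\subsection{Special case: $v\in\ran(\Id-T)$}

For a convex function $\varphi$, let $B_\varphi(x,u)=\varphi(x)+\varphi^*(u)-\scal xu\ge0$ denote its Fenchel--Young gap. The next estimate takes the place of Fej\'er monotonicity.

\begin{theorem}\label{t:att}
Assume \eqref{eq:standing} and $v\in\ran(\Id-T)$. There are a constant $C$ and an integer $k_0\ge1$ such that, for every $z_0$ and every $z^*\in\fix(v+T)-k_0v$,
\begin{equation}\label{eq:ray}
\sup_{k\ge0}\norm{z_k+kv-z^*}^2+\sum_{k\ge0}\norm{z_k-z_{k+1}-v}^2\le C\norm{z_0-z^*}^2 .
\end{equation}
In particular, $\norm{z_k/k+v}=O(1/k)$.
\end{theorem}
\begin{proof}
Choose $k_0\ge2\sum_{l,m}|U_l||V_m||l-m|$ for both pairs $(U^f,V^f)$ and $(U^g,V^g)$. Put
\[
z_k^*=(x_k^*,y_k^*)=z^*-kv,\qquad s_k^*=(u_k^*,w_k^*)=Mv-Sz_k^* .
\]
By \eqref{eq:incl}, $s^*_{1-k_0}\in\partial F(z^*_{1-k_0})$. Proposition~\ref{p:v}(iii) then gives
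\begin{equation}\label{eq:rect}
s_j^*\in\partial F(z_i^*)\qquad(i,j\ge1-k_0).
\end{equation}
In this proof, let $z'=(x',y')$ and $s'=(u',w')$ be the one-sided sequences with $z'_k=z_k-z_k^*$ and $s'_k=s_k-s_k^*$ for $k\ge1$. Then $\LL z'+s'$ equals $M(z_0-z^*)$ at $k=1$ and vanishes elsewhere. So \eqref{eq:ray} follows from Lemma~\ref{l:stab} once we show that $\Sigma_N\ge0$.

Let $\Lambda$ be the matrix of Lemma~\ref{l:pos} for $(U^f,V^f)$. Since $B_f(x_i^*,u_j^*)=0$,
\[
\scal{x'_i}{u'_j}=B_f(x_i,u_j^*)+B_f(x_i^*,u_j)-B_f(x_i,u_j)\qquad(1\le i,j\le N).
\]
The last gap vanishes for $i=j$, so its contribution to $\sum\Lambda_{ij}\scal{x'_i}{u'_j}$ is nonnegative. By \eqref{eq:rect}, $f^*(u_j^*)=\scal{x_0^*}{u_j^*}-f(x_0^*)$. Hence $j\mapsto B_f(x_i,u_j^*)$ is affine and nonnegative for $j\ge1-k_0$. Its slope therefore lies in $[0,B_f(x_i,u_i^*)/k_0]$. As $\sum_j\Lambda_{ij}\ge1$ and $\sum_j|\Lambda_{ij}||i-j|\le k_0/2$, we get
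\[
\sum_j\Lambda_{ij}B_f(x_i,u_j^*)\ge\tfrac12B_f(x_i,u_i^*).
\]
The same reasoning applies to $i\mapsto B_f(x_i^*,u_j)$, using column sums, and to $g^*$. Thus
\[
\Sigma_N\ge\frac12\sum_{k=1}^N\big(B_F(z_k,s_k^*)+B_F(z_k^*,s_k)\big)\ge0 .\qedhere
\]
\end{proof}

Lemma~\ref{l:stab} also bounds $\Sigma_N$. Since the slopes in the preceding proof are nonnegative, we have shown in addition that
\begin{equation}\label{eq:gaps}
\sum_{k\ge1}\big(B_F(z_k,s_1^*)+B_F(z^*,s_k)\big)<\infty .
\end{equation}

The next theorem extends \cite[Theorem~6.12]{JMV} to all $f$ and $g$ and to the full range \eqref{eq:standing}. Related results in the nonexpansive setting are due to Malitsky \cite{Mal} for linear constraints and to Bauschke and Moursi \cite{BM} for Douglas--Rachford splitting.

\begin{theorem}\label{t:primal}
Assume \eqref{eq:standing}, $v\in\ran(\Id-T)$ and $v_R=0$. Then $(x_k)$ converges weakly to a minimizer of $f(x)+g(Ax+d)$.
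\end{theorem}
\begin{proof}
Take $z^*=(x^*,y^*)$ as in Theorem~\ref{t:att}. Here $s_1^*=(-A^*y^*,Ax^*+d)$. The sequence $(x_k)$ is bounded by \eqref{eq:ray}, and $w_k-Ax_k=-\Delta y_k+\theta A\Delta x_k\to d$. Let $\bar x$ be a weak cluster point of $(x_k)$. By \eqref{eq:gaps} and weak lower semicontinuity,
\[
B_f(\bar x,-A^*y^*)=0\qquad\text{and}\qquad B_{g^*}(y^*,A\bar x+d)=0 .
\]
These optimality conditions show that $\bar x$ minimizes $f+g(A\cdot+d)$, with a finite value $\mu$.

They also give $(0,d)\in(\partial F+S)(\bar x,y^*)$. By Proposition~\ref{p:v}(iii), $Mv\in(\partial F+S)(\bar x,y^*-d)$, that is, $(\bar x,y^*)\in\fix(v+T)$. So \eqref{eq:gaps} also holds with $(\bar x,y^*-k_0d)$ in place of $z^*$. Consequently the numbers
\[
B_f(\bar x,u_k)+B_{g^*}(y_{k-1},A\bar x+d)=\mu+f^*(u_k)+g^*(y_{k-1})-\scal{y_{k-1}}d+\scal{\bar x}{\Delta x_k}
\]
are summable over $k\ge2$. If $\hat x$ is another weak cluster point, subtraction shows that $\scal{\bar x-\hat x}{\Delta x_k}$ is summable. Then $\scal{\bar x-\hat x}{x_k}$ converges, which forces $\bar x=\hat x$.
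\end{proof}

\section{Application to QP}\label{s:qp}

Let $X=\RR^n$ and $Y=\RR^m$, and let $H$ be positive semidefinite. Minimizing $\frac12\scal x{Hx}+\scal cx$ subject to $Ax\le b$ is an instance of \eqref{eq:problem} with $g=\iota_{\RR^m_-}(\cdot-b)$. Proposition~\ref{p:v}(i) reads
\[
Hv_R=0,\quad Av_R\ge0,\quad\scal c{v_R}=\tfrac1\sigma\norm{v_R}^2,\qquad A^*v_D=0,\quad v_D\le0,\quad\scal b{v_D}=\tfrac1\tau\norm{v_D}^2 .
\]
By Theorem~\ref{t:main}, PDHG thus produces the certificates of \cite[Theorem~5.7]{JMV} whenever \eqref{eq:standing} holds.

We next strengthen \cite[Theorem~5.10]{JMV}, which covers QP with $\theta=1$ and $\chi<1$ and gives no rate. A function is \emph{piecewise linear-quadratic} if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

\begin{fact}\label{f:poly}
In finite dimensions:
\begin{enumerate}
\item If $\varphi$ is proper, lower semicontinuous, convex and piecewise linear-quadratic, then so is $\varphi^*$, and $\prox_\varphi$ is piecewise affine \cite[Theorem~11.14 and Proposition~12.30]{RW}.
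\item If $G$ is piecewise affine and has a zero, then there are $\kappa,\varepsilon>0$ such that $\dist(p,G^{-1}(0))\le\kappa\norm{Gp}$ whenever $\norm{Gp}\le\varepsilon$ \cite[Proposition~1]{Rob}.
\end{enumerate}
\end{fact}

\begin{theorem}\label{t:qp}
Assume \eqref{eq:standing}, and let $f$ and $g$ be piecewise linear-quadratic on finite-dimensional spaces. For every $z_0$ there is $k_1\ge0$ such that $(z_k+kv)$ converges R-linearly to a point of $k_1v+\fix(v+T)$.
\end{theorem}
\begin{proof}
By Fact~\ref{f:poly}(i), $T$ is affine on each of finitely many polyhedra that cover $X\times Y$. So $\ran(\Id-T)$ is closed, and it contains $v$ by Theorem~\ref{t:main}. By Theorem~\ref{t:att}, $p_k=z_k+kv$ is bounded. Let $\mathbb B$ be an open ball containing the closure of this sequence. Put $T_\lambda p=T(p-\lambda v)+(\lambda+1)v$, so that $p_{k+1}=T_kp_k$.

\smallskip
\textsc{Claim:} There is an integer $k_1\ge0$ such that $T_\lambda=T_{k_1}$ on $\mathbb B$ for all $\lambda\ge k_1$.

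Consider the finitely many linear inequalities that define the polyhedra. Since $\mathbb B$ is bounded, we can choose $k_1$ so that, for every $p\in\mathbb B$, each of them holds at $p-\lambda v$ either for all $\lambda\ge k_1$ or for none. This ray then lies in one polyhedron, so $\lambda\mapsto T_\lambda p$ is affine for $\lambda\ge k_1$. It is also bounded: the maps $T_\lambda$ share a Lipschitz constant, and by Proposition~\ref{p:v}(v) they fix every point of $\fix(v+T)$. Hence it is constant, which proves the claim.

\smallskip
Let $p\in\mathbb B\cap\fix T_{k_1}$. By the claim, $p-\lambda v\in\fix(v+T)$ for $\lambda\ge k_1$. For $k\ge k_0+k_1$, apply \eqref{eq:ray} to the orbit starting at $z_k$, with $z^*=p-kv$. This gives
\begin{equation}\label{eq:tail}
\sup_{j\ge k}\norm{p_j-p}^2+\Gamma_k\le C\norm{p_k-p}^2,\qquad\text{where }\Gamma_k=\sum_{j\ge k}\norm{p_j-p_{j+1}}^2 .
\end{equation}
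Since $p_k-p_{k+1}\to0$, any cluster point $\bar p$ of $(p_k)$ lies in $\mathbb B\cap\fix T_{k_1}$. By \eqref{eq:tail}, $p_k\to\bar p\in k_1v+\fix(v+T)$.

For large $k$, a nearest point to $p_k$ in $\fix T_{k_1}$ lies in $\mathbb B$. Use it in \eqref{eq:tail}, and apply Fact~\ref{f:poly}(ii) to $\Id-T_{k_1}$. We get $\Gamma_k\le C\kappa^2(\Gamma_k-\Gamma_{k+1})$. So $\Gamma_k$ decays geometrically, and so does $\norm{p_k-\bar p}\le\sum_{j\ge k}\Gamma_j^{1/2}$.
\end{proof}

\section{Application to standard conic primal form}\label{s:conic}

Let $\mathcal C\subseteq X$ be a nonempty closed convex cone, with polar $\mathcal C^\ominus$. Minimizing $\scal cx$ over $x\in\mathcal C$ with $Ax=b$ corresponds to $f=\iota_{\mathcal C}+\scal c\cdot$ and $g=\iota_{\{b\}}$. Here $D=b-\overline{A(\mathcal C)}$.

\begin{corollary}\label{c:conic}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item $y_k-y_{k+1}\to\tau d$, where $A^*d\in\mathcal C^\ominus$ and $\scal bd=\norm d^2=\dist(b,A(\mathcal C))^2$.
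\item If $c=0$ and $A(\mathcal C)$ is closed, then $(x_k)$ converges weakly to some $\bar x\in\mathcal C$ with $A\bar x=b-d$. In this case the problem is feasible if and only if $d=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Apply Theorem~\ref{t:main} and Proposition~\ref{p:v}(i).

(ii): We have $D=b-A(\mathcal C)$, which gives the last assertion. Write $d=b-Ax$ with $x\in\mathcal C$. Then $(0,d)\in(\partial F+S)(x,0)$. So $r=0$, and $v\in\ran(\Id-T)$ by Proposition~\ref{p:v}(iv). Now apply Theorem~\ref{t:primal}.
\end{proof}

\begin{remark}
The ellipsoid separation problem of \cite[Section~6.2]{JMV} is finite-dimensional, with $c=0$ and $A(\mathcal C)$ closed. By \cite[Theorem~6.19]{JMV}, the two families of ellipsoids are strictly separable exactly when $v_D\ne0$, and then $v_D$ encodes a separating hyperplane. The vector $v_D=\tau d$ depends on the parameters only through a positive factor. By Corollary~\ref{c:conic}, PDHG therefore produces this hyperplane in the limit, and its primal iterates converge, throughout the range \eqref{eq:standing}.
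\end{remark}

\section{Conclusion}

The range formula for PDHG needs no step-size condition, and the detection of strong infeasibility needs no nonexpansiveness. Below the threshold at which PDHG can cycle on a consistent problem, its displacements converge on every problem to the same pair of certificates, scaled by $\sigma$ and $\tau$. Above the threshold they need not converge. Our argument does not use the value of $\chi_\theta$, and we have not computed it for $\theta\le1/2$. As in \cite{JMV}, weak infeasibility is not visible in $v$.

\appendix
\section{Proof of Lemma~\ref{l:factor}}\label{a:factor}

Let $P$ be a regular multiplier. The filter $G=1-P/P_0$ has nonnegative, geometrically decaying coefficients, and $G(1)<1$. So $G(\varrho)<1$ for all real $\varrho$ near $1$. Define filters $G_n^+$, supported on $j\ge1$, and $G_n^-$, supported on $j\le0$, by
\[
G_0^\pm=0,\qquad G_{n+1}^++G_{n+1}^-=G+G_n^+G_n^- .
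\]
Their coefficients are nonnegative and nondecreasing in $n$. By induction $G_n^\pm(\varrho)\le G(\varrho)$, because at $\varrho$ we have $G_{n+1}^\pm\le G-(1-G_n^\pm)G_n^\mp$.

The limits $G^\pm$ obey the same bound for $\varrho$ on both sides of $1$, so their coefficients decay geometrically. They satisfy $1-G=(1-G^-)(1-G^+)$. Take for $U$ and $V$ the positive multiples of $1-\overline{G^-}$ and $1-G^+$ with $U(1)=V(1)=1$.\qed

\section{Proof of Proposition~\ref{p:exist}}\label{a:exist}

Step~1 is a duality argument in the spirit of \cite{SC,KS}. More work is needed because every form $H_\Pi$ degenerates at $\zeta=1$, a difficulty familiar from systems with integrators \cite{JM}. Fix $b>a$ with $b^2<\chi_\theta$. We use repeatedly that $H_\Pi$ is real-linear in $\Pi$, and that $H_{m\Pi}=mH_\Pi$ for every real-valued filter $m$.

\medskip\noindent
\textsc{Step 1:} \emph{There is a nonzero pair $\Pi$ of multipliers with $H^b_\Pi\succeq0$ on $\TT$.}

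Fix $N\ge2$. Let $\mathcal G$ be the finite set of pairs $(1-\zeta^j,0)$ and $(0,1-\zeta^j)$ with $-N/2<j\le N/2$ and $j\ne0$. Consider the convex cone generated by the vectors $(H^b_\Pi(\zeta)[\xi,\eta])_{\Pi\in\mathcal G}$, where $\zeta^N=1$, $\zeta\ne1$ and $\xi,\eta\in\mathbb C$.

Suppose this cone contains a vector with all entries negative. Write it as a sum over triples $(\zeta_l,\xi_l,\eta_l)$, $1\le l\le m$. Regard $X=Y=\mathbb C^m$ as real spaces, let $A=b\Id$, and define the $N$-periodic sequences
\[
x_k=(\zeta_l^{-k}\xi_l)_l,\qquad y_k=(\zeta_l^{-k}\eta_l)_l,\qquad(u,w)=-\LL(x,y).
\]
A filter acts on the $l$th coordinate as multiplication by its value at $\zeta_l$. Hence, for every $k$,
\[
\sum_lH^b_{(P,Q)}(\zeta_l)[\xi_l,\eta_l]=-\scal{(Pu)_k}{x_k}-\scal{(Qw)_k}{y_k}.
\]
So $\scal{u_k-u_i}{x_k}>0$ and $\scal{w_k-w_i}{y_k}>0$ whenever $i\not\equiv k\pmod N$. Set $f=\max_i\scal{u_i}\cdot$ and $g^*=\max_i\scal{w_i}\cdot$. Then \eqref{eq:s} holds, and $(x_k,y_k)$ is a nonconstant periodic orbit. The sequences $u$ and $w$ have mean zero, so $0\in\partial F(0)$ and $0\in\fix T$. This contradicts $b^2<\chi_\theta$.

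The cone can therefore be separated from the open negative orthant. This gives a convex combination $\Pi^N=(P^N,Q^N)$ of elements of $\mathcal G$ with $H^b_{\Pi^N}\succeq0$ at all $N$th roots of unity; at $\zeta=1$ the form is zero. Note that $P^N_0+Q^N_0=1$. Along a subsequence, all coefficients converge as $N\to\infty$. By Fatou's lemma the limit $\Pi=(P,Q)$ is a pair of multipliers, and $P_0+Q_0=1$.

For a trigonometric polynomial $\psi$ of degree less than $N/2$, the mean of $P^N\psi$ over the $N$th roots of unity is $\sum_jP^N_j\psi_{-j}$. Along the subsequence this tends to $\int_\TT P\psi$, and the same holds for $Q$. Hence $\int_\TT\psi H^b_\Pi[\xi,\eta]\ge0$ for all $\xi,\eta$ and all trigonometric polynomials $\psi\ge0$. Taking translated Fej\'er kernels gives $H^b_\Pi\succeq0$.

\medskip\noindent
\textsc{Step 2:} \emph{There is a pair of multipliers with value $(1,1)$ at $\zeta=1$ and $H^a\succeq c\,t\Id$ for some $c>0$.}

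We first exhibit a pair that works near $\zeta=1$. With $\mu=(1+\theta+\theta^2)/2$, let $\Pi^0=(P^0,Q^0)$ consist of the regular multipliers
\[
P^0=1+\mu\Delta+\big(\theta+\tfrac{\theta^2}2\big)\overline\Delta,\qquad Q^0=1+\tfrac12\Delta+\tfrac\theta2\overline\Delta .
\]
Using $\Delta+\overline\Delta=\Delta\overline\Delta=t$ and $\Delta^2=t\Delta-t$, we find for this pair
\[
\alpha=\tfrac t2(\theta+\mu t),\qquad\beta=\tfrac t2\big(\theta+\tfrac t2\big),\qquad\gamma=-t\big(\mu\overline\Delta+\tfrac\theta2\Delta\big).
\]
So $H^a_{\Pi^0}/t$ is bounded, has a positive diagonal, and tends to $\frac\theta2\Id$ as $\zeta\to1$.

Now let $\alpha,\beta,\gamma$ belong to the pair $\Pi$ of Step~1. Then $\alpha,\beta\ge0$, $b^2|\gamma|^2\le4\alpha\beta$, and
\begin{equation}\label{eq:ab}
H^a_\Pi=\tfrac abH^b_\Pi+\big(1-\tfrac ab\big)\operatorname{diag}(\alpha,\beta).
\end{equation}
Let $Z=\{\zeta\ne1:\alpha(\zeta)=\beta(\zeta)=0\}$. We claim that $Z$ is finite and that $H^a_{(1,1)}\succ0$ on $Z$.

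Let $\zeta_0\in Z$. First we show that $\Pi(\zeta_0)=0$. If $\zeta_0=-1$, this holds because $(\alpha,\beta)=2\Pi$ there. Otherwise $E_\theta(\zeta_0)$ is not real, while $P\Delta$ and $Q\Delta$ are purely imaginary at $\zeta_0$. The identity $0=\gamma\Delta=-\overline{P\Delta}-E_\theta Q\Delta$ at $\zeta_0$ then forces both to vanish. It follows that
\[
0=\re P(\zeta_0)=P(1)+\sum_{j\ne0}|P_j|(1-\re\zeta_0^j),
\]
and likewise for $Q$. So $\Pi(1)=0$, and $\zeta_0^j=1$ whenever $(P_j,Q_j)\ne0$. As $\Pi\ne0$, there is such a $j\ne0$. Thus $Z$, which is the zero set of $\Pi$ in $\TT\setminus\{1\}$, is finite, and $\Pi(\zeta_0\zeta)=\Pi(\zeta)$ for all $\zeta$.

Let $(p,q)$ be a cluster point of $\Pi(e^{i\omega})/|\Pi(e^{i\omega})|$ as $\omega\downarrow0$. Since $\alpha$ and $\beta$, and hence $\gamma$, are $O(|\Delta||\Pi|)$, we have $\bar p=q$. Since $\Delta/|\Delta|\to-i$ and $\alpha,\beta\ge0$, we have $\im p\ge0$ and $\im q\ge0$. Also $\re p\ge0$, because $\re P\ge0$. Therefore $p=q>0$. Divide $H^b_\Pi(\zeta_0e^{i\omega})\succeq0$ by $|\Pi(e^{i\omega})|$ and pass to the limit. This gives $H^b_{(1,1)}(\zeta_0)\succeq0$. The diagonal entries of this form equal $t/2>0$, so \eqref{eq:ab} for the pair $(1,1)$ proves the claim.

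Put $\Pi^1=\Pi^0+\lambda(t,t)$, a pair of multipliers, with $\lambda>0$ so large that $H^a_{\Pi^1}\succ0$ on $Z$. Since $H^a_{(1,1)}(1)=0$, we have $H^a_{\Pi^1}\succeq\frac\theta4t\Id$ on an open arc $I$ around $1$. For $\zeta\notin Z\cup\{1\}$, \eqref{eq:ab} shows that the kernel of $H^a_\Pi(\zeta)$ lies in a coordinate axis. Consequently, at every $\zeta\ne1$, the form $H^a_{\Pi^1}$ is positive on the nonzero vectors of the kernel of $H^a_\Pi$.

It follows that $H^a_\Pi+\varepsilon H^a_{\Pi^1}\succ0$ on $\TT\setminus I$ for some $\varepsilon>0$. Otherwise there would be $\varepsilon_n\downarrow0$, points of $\TT\setminus I$ and unit vectors at which this form is nonpositive. At a cluster point we would have $H^a_\Pi=0$ and $H^a_{\Pi^1}\le0$, which is impossible.

Thus the pair $\Pi+\varepsilon\Pi^1$ satisfies $H^a\succeq c\,t\Id$ on $\TT$ for some $c>0$. Its two components are positive at $1$. They are equal there, because the form has zero diagonal at $1$ and so $\gamma(1)=0$. We divide by this common value and call the resulting pair $\Pi$.

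\medskip\noindent
\textsc{Step 3:} \emph{The multipliers can be made regular.}

We use a classical approximation due to Wiener. If $G$ is a filter with $G(1)=0$, then $\norm{h_\rho G}_1\to0$ as $\rho\uparrow1$. Indeed, $h_\rho G=\sum_jG_j(\zeta^j-1)h_\rho$ and $\norm{(\zeta^j-1)h_\rho}_1\le2\min\{1,|j|(1-\rho)\}$. Hence
\[
\Pi'=(1-h_\rho)\Pi+h_\rho\Pi^0
\]
tends to $\Pi$ in the norm $\norm{(P,Q)}_1=\norm P_1+\norm Q_1$. Near $\zeta=1$, the form $H^a_{\Pi'}$ is a convex combination of two forms bounded below by positive multiples of $t\Id$. Away from $1$, it tends uniformly to $H^a_\Pi$. So there is $c_1>0$ with $H^a_{\Pi'}\succeq3c_1t\Id$ for all $\rho$ close to $1$.

Let $\varepsilon>0$, and fix such a $\rho$ with $\norm{\Pi'-\Pi}_1<\varepsilon$. Let $\Pi^{[J]}$ be the truncation of $\Pi$ to $|j|\le J$, and put
\[
\Pi''=(P'',Q'')=(1-h_\rho)\Pi^{[J]}+h_\rho\Pi^0 .
\]
Its coefficients decay geometrically, and $\Pi''(1)=(1,1)$. By \eqref{eq:h}, for large $J$ we have $H^a_{\Pi''}\succeq2c_1t\Id$ and $\norm{\Pi''-\Pi}_1<\varepsilon$.

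It remains to repair the signs of the coefficients. Let $\nu_0=0$ and $\nu_j=\max\{0,P''_j,P''_{-j},Q''_j,Q''_{-j}\}$ for $j\ne0$. Then $\norm\nu_1\le2\varepsilon$. Fix $\rho_0$, depending only on $\theta$, for which \eqref{eq:Ph} holds for $P^0$ and $Q^0$. Put
\[
m=2\,\frac{1+\rho_0}{1-\rho_0}\,h_{\rho_0}\nu,\qquad\Pi'''=\Pi''+(m(1)-m)\Pi^0 .
\]
By \eqref{eq:Ph}, $(P^0m)_j\ge\nu_j$ and $(Q^0m)_j\ge\nu_j$ for all $j$. Hence $\Pi'''$ is a pair of regular multipliers. The filter $m$ is real-valued, and $\norm m_1\le4\varepsilon(1+\rho_0)/(1-\rho_0)$. Since $H^a_{\Pi^0}/t$ is bounded, we get $H^a_{\Pi'''}\succeq c_1t\Id$ when $\varepsilon$ is small. This proves the first assertion.

\medskip\noindent
\textsc{Step 4:} \emph{Inequality \eqref{eq:coer}.}

Let $\Pi$ be the pair just constructed, with constant $c$. Let $\hat x=\sum_kx_k\zeta^k$ and $\hat y=\sum_ky_k\zeta^k$, with values in the complexified spaces. By Parseval's identity,
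\[
\scal{\Pi\LL z}z_{\ell^2}=\int_\TT\Big(\alpha\norm{\hat x}^2+\beta\norm{\hat y}^2+\re\big(\gamma\scal{A\hat x}{\hat y}\big)\Big).
\]
The integrand is at least $\alpha\norm{\hat x}^2+\beta\norm{\hat y}^2-a|\gamma|\norm{\hat x}\norm{\hat y}\ge c\,t(\norm{\hat x}^2+\norm{\hat y}^2)$. The integral of the last expression is $c\norm{\Delta z}_2^2$.\qed

\end{document}
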